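# Sharp residual degrees of freedom threshold of the empirical Bayes hyper-parameter estimator for TC-regularized system identification

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a fixed FIR order, the generalized maximum likelihood (GML) hyper-parameter estimator is asymptotically equivalent to the empirical Bayes estimator that uses the least squares noise variance estimate (EBLS). We determine when the two stop performing alike as the order $n$ approaches the sample size $N$. We assume the TC kernel with polynomially bounded scale, Gaussian noise and inputs, $N/2\le n\le N$, and exponentially stable systems with signal-to-noise ratio bounded above and below. For inputs with a positive nonincreasing spectrum, EBLS attains the worst-case mean squared error order of GML whenever $N-n\ge\beta_*\log N$, where $\beta_*=4/(2\log 2-1)\approx10.35$. The constant is sharp: with any smaller one, EBLS is worse than GML by a power of $N$ at sufficiently low signal-to-noise ratios. We also obtain matching upper and lower bounds for the best variance estimate computed from the least squares residuals.

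**Index Terms—** Regularized system identification, empirical Bayes, generalized maximum likelihood, noise variance estimation, lower bounds.

## I. Introduction

Kernel-based regularization estimates an impulse response by combining a long FIR model with a kernel that encodes stability and smoothness [1], [2]. The kernel is commonly tuned by the empirical Bayes (EB) method. This method needs the noise variance, which is usually taken from a preliminary least squares (LS) fit.

The asymptotic theory of EB covers its robustness [3], its limit [4], its distribution with the LS variance estimate [5], and its excess mean squared error (MSE) [6], [7]. These asymptotic results keep the order $n$ fixed, and [7] explicitly leaves growing orders aside.

The GML estimator [8] instead profiles the variance out of the marginal likelihood. Zhang, Chen and Mu [9] showed that GML and EBLS have the same limit for fixed $n$. They also observed that EBLS fails, while GML does not, when there are as many equations as parameters. They left the distinction between the two estimators for further study.

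The closest statistical work concerns minimal penalties. Birgé and Massart [10] and Arlot and Bach [11] proved that penalized least squares starts to overfit abruptly when the multiplier of the penalty falls below a critical value. We borrow this viewpoint. The penalty in [11] is designed so that the critical multiplier is the noise variance. EB uses a log-determinant penalty, whose critical multiplier depends on the kernel, the input and the system.

In this paper, we locate that multiplier for the TC kernel, in the setting of Assumption 1 below. For low-pass inputs, EB tolerates underestimation of the variance by a factor of two, and no larger factor is safe for all systems. This gives the sharp requirement $N-n\ge\beta_*\log N$ for EBLS. We then show that every variance estimate based on the LS residuals needs $N-n$ at least of order $\log N$ to match GML in the worst case. We are not aware of earlier bounds of either kind.

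Section II introduces the model and Section III the estimators. Section IV states the results, Section V illustrates them, and Section VI concludes. All proofs are in the Appendix.

## II. Regularized least squares estimators

Consider the FIR model

$$Y=\Phi\theta_0+V,\qquad \Phi=[u_{t-k}]_{1\le t\le N,\ 1\le k\le n},\tag{1}$$

where $N$ counts the equations with fully observed regressors. The order $n=n(N)$ satisfies $N/2\le n\le N$, and $m=N-n$ is the number of residual degrees of freedom.

**Assumption 1:**

(i) $V\sim\mathcal N(0,\sigma^2I)$ is independent of the input, with $\sigma>0$ unknown.

(ii) The input is zero-mean, stationary and Gaussian. Its autocovariance $\gamma_j$ is absolutely summable, and its spectrum $S(\omega)=\sum_j\gamma_j\mathrm e^{\mathrm ij\omega}$ is positive.

(iii) $\theta_0=\sigma[g_1,\dots,g_n]^\top$, where $g$ belongs to

$$\mathcal G=\{g:\ |g_k|\le M\rho^k\text{ for all }k\ge1,\ \|g\|_2\ge\mu\}$$

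for fixed $0<\rho<1$ and $0<\mu\le M\rho$.

Part (iii) bounds the signal-to-noise ratio (SNR) above and below and leaves the scale of the output arbitrary. By (ii), $\Phi$ has full column rank almost surely.

As in [9], we absorb the noise variance into the kernel. The TC kernel is

$$P_{kj}(\eta)=a\lambda^{\max(k,j)},\qquad \eta=[a,\lambda]\in\Omega=[0,N^q]\times[0,1],\tag{2}$$

with any fixed $q\ge1$. Put

$$A=\Phi P\Phi^\top,\qquad Q=I+A,\qquad H=I-Q^{-1}.$$

The regularized estimator and its normalized loss are

$$\widehat\theta(\eta)=P\Phi^\top Q^{-1}Y,\qquad L(\eta)=\|\Phi(\widehat\theta(\eta)-\theta_0)\|^2/\sigma^2 .$$

For a hyper-parameter estimator $\widehat\eta$, we write $\mathrm{MSE}=E\,L(\widehat\eta)$, with the expectation over the noise. The zero estimator has an MSE of order $N$.

Positive constants $c,C$ may change from line to line. They depend only on $S,M,\rho,\mu,q$ and on any tolerance fixed in the statement. A statement holds *for typical inputs* if it holds, for all $g\in\mathcal G$ and $\sigma>0$, on a set of inputs whose probability tends to one as $N\to\infty$.

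## III. The EB, EBLS and GML hyper-parameter estimators

Given a variance estimate $s>0$, the marginal likelihood selects

$$\widehat\eta(s)=\arg\min_{\eta\in\Omega}\ Y^\top Q^{-1}Y+s\log\det Q.\tag{3}$$

Ties are broken lexicographically. The EB estimator uses $s=\sigma^2$. For $m\ge1$, the EBLS estimator uses $s=\widehat{\sigma^2_{\rm ls}}=\|Y-\Phi\widehat\theta^{\rm ls}\|^2/m$, where $\widehat\theta^{\rm ls}$ is the LS estimate. More generally, we call $s$ *residual-based* if it is an almost surely positive measurable function of $\Phi$ and $Y-\Phi\widehat\theta^{\rm ls}$. The GML estimator is

$$\widehat\eta_{\rm gml}=\arg\min_{\eta\in\Omega}\ N\log(Y^\top Q^{-1}Y)+\log\det Q.\tag{4}$$

Let $R(r)$ be the MSE of $\widehat\eta(r\sigma^2)$. By scaling, it does not depend on $\sigma$.

The matrix $Q$ is the identity on the orthogonal complement of the range of $\Phi$. Hence, for fixed $s$, both $\widehat\eta(s)$ and its loss depend only on the projection of $Y$ onto that range. This projection is independent of the LS residual, so every residual-based $s$ satisfies

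$$\mathrm{MSE}=E\,R(s/\sigma^2).\tag{5}$$

## IV. Main results

Define

$$b(\eta)=\theta_0^\top\Phi^\top Q^{-1}\Phi\theta_0/\sigma^2,\qquad h(\eta)=\operatorname{Tr}H,\qquad d(\eta)=\log\det Q.$$

For $s=r\sigma^2$, the criterion in (3) has mean $\sigma^2(N+b-h+rd)$. Some kernel brings this mean below the noise energy $N\sigma^2$ exactly when $r$ is smaller than

$$\tau_N=\sup_{\eta\in\Omega:\ d(\eta)>0}\frac{h(\eta)-b(\eta)}{d(\eta)}.\tag{6}$$

We first locate this ratio, which depends on the input and on $g$.

**Proposition 1:** Under Assumption 1, the following hold for typical inputs.

(i) $c\le\tau_N\le1-c$.

(ii) For each $\epsilon>0$ there is $M_0=M_0(S,\rho,\epsilon)>0$ such that $M\le M_0$ implies $\tau_N\ge\frac12-\epsilon$.

(iii) If $S$ is nonincreasing on $[0,\pi]$, then $\tau_N\le\frac12-c$.

The next proposition shows that the MSE jumps at $\tau_N$.

**Proposition 2:** Under Assumption 1, for each $\epsilon\in(0,1)$ and typical inputs, $R(r)\le CN$ for all $r>0$, and

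$$R(r)\le C(1+r)\log^2N\ \text{ if } r\ge\tau_N+\epsilon,\qquad R(r)\ge cN\ \text{ if } r\le\tau_N-\epsilon.$$

Since $\widehat{\sigma^2_{\rm ls}}/\sigma^2\sim\chi_m^2/m$, equation (5) gives

$$cN\Pr\!\Big(\frac{\chi_m^2}m\le\tau_N-\epsilon\Big)\le\mathrm{MSE}_{\rm ebls}\le C\log^2N+CN\Pr\!\Big(\frac{\chi^2_m}m\le\tau_N+\epsilon\Big).\tag{7}$$

As a benchmark, we record that the order of the GML error does not depend on $m$.

**Proposition 3:** Under Assumption 1, for typical inputs and any $0\le m\le N/2$,

$$c\log^2N\le\sup_{g\in\mathcal G}\mathrm{MSE}_{\rm gml}\le C\log^2N.$$

To state the main result, let

$$\mathcal I(r)=\frac{r-1-\log r}2,\qquad \beta_*=\frac1{\mathcal I(1/2)}=\frac4{2\log2-1}.$$

**Theorem 1:** Under Assumption 1 and with $m\ge1$, the following hold for typical inputs.

(i) If $m/\log N\to\beta\in[0,\infty)$, then

$$1+\mathrm{MSE}_{\rm ebls}=N^{\max\{1-\beta\mathcal I(\tau_N),\,0\}+o(1)}.$$

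(ii) If $S$ is nonincreasing on $[0,\pi]$ and $m\ge\beta_*\log N$, then $\mathrm{MSE}_{\rm ebls}\le C\log^2N$. For general $S$, this holds with $\beta_*$ replaced by a sufficiently large constant.

(iii) For every $\beta<\beta_*$ there are $M_0,\alpha>0$ such that, if $M\le M_0$ and $m\le\beta\log N$, then $\mathrm{MSE}_{\rm ebls}\ge N^\alpha$ for every $g\in\mathcal G$.

Thus, for each low-pass spectrum, $\beta_*$ is the smallest constant that works for all classes $\mathcal G$.

*Remark 1:* For bounded $m$, the loss of EBLS is of order $N$ with probability bounded away from zero. When $m\to\infty$, this failure becomes rare, but in case (iii) it still dominates the MSE.

Since the failure comes from underestimation, one may try to inflate the variance estimate or to process the residuals differently. The next theorem determines how much this can achieve.

**Theorem 2:** Under Assumption 1, let $B=(N/\log^2N)^{2/(m+2)}$. For typical inputs and any $0\le m\le N/2$,

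$$cB\log^2N\le\inf_{s\ \text{residual-based}}\ \sup_{\sigma>0,\ g\in\mathcal G}\mathrm{MSE}\le CB\log^2N.\tag{8}$$

For $m\ge1$, the upper bound is attained by $s=2\mathrm eB\,\widehat{\sigma^2_{\rm ls}}$.

By Proposition 3, $B$ is the worst-case price, relative to GML, of estimating the variance from the LS residuals. It stays bounded if and only if $\liminf m/\log N>0$.

## V. Illustration

The inputs in [9] are white Gaussian noise filtered through a double pole at $0.1$ or $0.9$. Both spectra are positive and decreasing on $[0,\pi]$. The small-sample experiment there has 200 usable equations and 200 parameters, which is the case $m=0$. Table I lists the orders that Section IV gives for such inputs; no simulation is involved.

**TABLE I.** Orders of the worst-case MSE.

| $m$ | GML | EBLS | Best residual-based rule |
|---|---|---|---|
| $0$ | $\log^2N$ | undefined | $N$ |
| $1$ | $\log^2N$ | $N$ | $(N\log N)^{2/3}$ |
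| $2$ | $\log^2N$ | $N$ | $N^{1/2}\log N$ |
| $\ge\beta_*\log N$ | $\log^2N$ | $\log^2N$ | $\log^2N$ |

For $m\sim5\log N$, the LS variance estimate is unbiased and consistent. Nevertheless, the exponent in Theorem 1(i) approaches $1-5/\beta_*\approx0.52$ as the SNR decreases.

## VI. Concluding remark

The agreement between GML and EBLS cannot be extended to all FIR orders. In the setting studied here, their worst-case MSE orders agree for low-pass inputs up to $n=N-\beta_*\log N$, and this constant cannot be lowered uniformly in the SNR. We have compared orders of the MSE only. Its leading constants, and the sharp thresholds for other kernels and spectra, are not determined here.

## Appendix

By scaling, take $\sigma=1$ unless stated otherwise, and write $f=\Phi\theta_0$. Throughout, $N$ is large and $e_j$ denotes a unit coordinate vector. Note that $h\le\min(d,N)$.

We use the Hanson–Wright inequality [12]: for a standard Gaussian vector $x$, a matrix $D$ and $y>0$,

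$$|x^\top Dx-\operatorname{Tr}D|\le C(\|D\|_F\sqrt y+\|D\|y)$$

with probability at least $1-2\mathrm e^{-y}$.

### A. Preliminary lemmas

**Lemma 1:** Let $\widetilde\Phi=[u_{t-k}]_{1\le t\le N-1,\,0\le k\le n}$. For typical inputs, $G=\Phi^\top\Phi/N$ satisfies

$$\max_{j,k}|G_{jk}-\gamma_{j-k}|\le N^{-1/3},\qquad \max_j\|Ge_j\|\le C,$$

and so does $\widetilde G=\widetilde\Phi^\top\widetilde\Phi/N$. Here $C$ depends only on $S$.

*Proof:* The input covariance matrix has norm at most $\max S$. The first claim therefore follows from Hanson–Wright and a union bound.

Let $\widehat u(\omega)=\sum_{t=1-n}^{N-1}u_t\mathrm e^{\mathrm it\omega}$, and let $\widehat u_j$ be the part of this sum over the entries of column $j$. The entries of $NGe_j$ are distinct Fourier coefficients of $\widehat u\,\overline{\widehat u_j}$. By the theorem of M. Riesz [13], restricting a Fourier series to an interval of indices increases its $L^4$ norm by at most an absolute factor. Parseval's identity and Hölder's inequality then give

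$$\max_j\|Ge_j\|^2\le C\|\widehat u\|_4^4/N^2.$$

The Gaussian variables $\widehat u(\omega)/\sqrt N$ have uniformly bounded variances. Their real and imaginary parts at frequencies $\omega\ne\pm\omega'$ are asymptotically uncorrelated. Thus the right side has bounded mean and, by dominated convergence, variance tending to zero. The proof for $\widetilde G$ is identical. ∎

From now on the input satisfies Lemma 1. Principal submatrices of $G$ and $\widetilde G$ of size $O(\log N)$ then have their eigenvalues in $[\frac12\min S,\,2\max S]$. Also, $\|f\|^2\le2\gamma_0N\|g\|_1^2$. For an interval $J$ of $w$ lags,

$$\|\Phi\mathbf 1_J\|^2\le CNw^2,\qquad\text{and}\qquad \|\Phi\mathbf 1_J\|^2\le CNw\ \text{ if } w\le N^{1/3}.\tag{9}$$

Let $U$ be the upper triangular matrix of ones, and put $T=Na\lambda(1-\lambda)$. The TC kernel has the known factorization [14]

$$P=N^{-1}U\operatorname{diag}(p_k)U^\top,\qquad p_k=T\lambda^{k-1}\ (k<n),\qquad p_n=Na\lambda^n\ge T\lambda^{n-1}.$$

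With $\xi^0=U^{-1}\theta_0$, the ridge regression identity and Hadamard's inequality give

$$b=\min_\xi\Big\{\|\Phi U(\xi^0-\xi)\|^2+N\sum_k\frac{\xi_k^2}{p_k}\Big\},\qquad d\le\sum_k\log(1+Ck^2p_k),\tag{10}$$

where $\xi_k=0$ whenever $p_k=0$.

Next, let $\mathcal K\subset\{1,\dots,n\}$ contain $n$, and let $\Pi$ be the orthogonal projector onto the span of $\{\Phi Ue_k:k\in\mathcal K\}$. Since $H\preceq I$ and $H\preceq A$,

$$h\le|\mathcal K|+\operatorname{Tr}((I-\Pi)A)\le|\mathcal K|+\sum_{k\notin\mathcal K}\frac{p_k}N\|\Phi\mathbf 1_{J_k}\|^2.\tag{11}$$

Here $J_k=(k',k]$, where $k'$ is the largest element of $\mathcal K\cup\{0\}$ below $k$.

The next lemma says that a kernel either misses the signal or has a log-determinant much larger than its degrees of freedom.

**Lemma 2:** (a) For every $\eta$, $b\ge cN/(1+T)$.

(b) Suppose $T\ge64$, and let $\ell=\#\{k\le n:T\lambda^{k-1}\ge\sqrt T\}$. Then $A$ has at least $c\ell$ eigenvalues that are at least $c\sqrt T$, and

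$$c\ell\le h\le C\ell,\qquad d\ge c\ell\log T.$$

The constants in (b) depend only on $S$.

*Proof:* (a) Let $\xi$ attain the minimum in (10), and put $x=\xi^0-\xi$. Then $\|\Phi Ux\|^2\le b$ and $\sum_{k<n}\xi_k^2\le Tb/N$.

Let $\widetilde x=(-\sum_kx_k,x_1,\dots,x_n)$, indexed from $0$. We have $(\widetilde\Phi\widetilde x)_t=(\Phi Ux)_t-(\Phi Ux)_{t+1}$, so $\|\widetilde\Phi\widetilde x\|\le2\sqrt b$. For fixed $k_0\ge1$, let $J=\{0,\dots,k_0\}\cup\{n\}$. Lemma 1 applied to

$$\widetilde G_{JJ}\widetilde x_J=(\widetilde G\widetilde x)_J-\widetilde G_{JJ^c}\widetilde x_{J^c}$$

gives, with $C$ independent of $k_0$,

$$\|\widetilde x_J\|\le C\sqrt{b/N}+C\sqrt{k_0}\big(\rho^{k_0}+\sqrt{Tb/N}\big).$$

On the other hand, $\|\widetilde x_J\|\ge c_0-C\rho^{k_0}-\sqrt{Tb/N}$, where $c_0^2=\min_{\mathcal G}\sum_k(g_k-g_{k+1})^2$. This minimum is positive because $\mathcal G$ is compact in $\ell^2$ and contains no constant sequence. Choosing $k_0$ large proves (a).

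(b) The inverse of a leading block of $U$ has norm at most $2$. Hence $P\succeq\frac{\sqrt T}{4N}\operatorname{diag}(I_\ell,0)$. The leading $\ell\times\ell$ block of $G$ has trace at least $\gamma_0\ell/2$ and squared Frobenius norm at most $C\ell$. By Cauchy–Schwarz, at least $c\ell$ of its eigenvalues exceed $\gamma_0/4$. This proves all the lower bounds.

The bound $h\le C\ell$ is trivial if $\ell=n$. Otherwise $\lambda^\ell<T^{-1/2}$, so $p_k\le T^{1-j/2}$ for $j\ell<k\le(j+1)\ell$, $k<n$. Within $\{1,\dots,n\}$, let $\mathcal K$ consist of $n$, all $k\le2\ell$, and, for each $j\ge2$, the multiples of $2^j$ up to $(j+1)\ell$. Then $|\mathcal K|\le1+4\ell$, and (9) and (11) give

$$h\le1+4\ell+C\ell\sum_{j\ge2}4^jT^{1-j/2}\le C\ell.\qquad∎$$

The estimator $\widehat\eta(r)$ minimizes $F_r(\eta)=Y^\top Q^{-1}Y-\|V\|^2+rd$.

**Lemma 3:** There is a noise event $\mathcal E$ of probability at least $1-N^{-2}$ on which $\|V\|^2\le2N$, $N/2\le\|Y\|^2\le CN$ and, for all $\eta\in\Omega$, $r>0$ and $\delta\in(0,1]$,

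$$|F_r-(b-h+rd)|\le\delta(b+h)+C\delta^{-1}\log N,\tag{12}$$

$$\|HV\|^2\le C(h+\log N),\qquad L\le C(b+h+\log N),\tag{13}$$

$$\min_\Omega F_r\le C(1+r)\log^2N.\tag{14}$$

*Proof:* For fixed $\eta$, Hanson–Wright and the Gaussian tail bound give

$$|V^\top HV-h|+2|f^\top Q^{-1}V|\le C\big(\sqrt{h\log N}+\sqrt{b\log N}+\log N\big),$$

where the $b$ term is needed only for the second summand. The failure probability can be made any fixed negative power of $N$. The map $\eta\mapsto Q^{-1}$ is $N^C$-Lipschitz, so a net of polynomial size makes these bounds uniform on $\Omega$. The bounds on $\|V\|$ and $\|Y\|$ are chi-squared tail bounds.

Now (12) and (13) follow from

$$F_r=b+2f^\top Q^{-1}V-V^\top HV+rd,\qquad L=\|HV-Q^{-1}f\|^2.$$

At $\eta=[1,\rho]$, (10) gives $b\le C$ and $d\le C\log^2N$, which proves (14). ∎

We always have $L\le2\|V\|^2+2\|f\|^2$. Thus every MSE is at most $CN$, and an event of probability $O(N^{-2})$ contributes $O(1)$ to it. Also, $Y^\top Q^{-1}Y\ge\|Y-HY\|^2$ implies

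$$F_r\ge rd-2\|V\|\sqrt L.\tag{15}$$

### B. The factor two

**Lemma 4:** Let $S$ be nonincreasing on $[0,\pi]$, and fix $T_0,\epsilon>0$. For typical inputs, $d\ge2h-\epsilon N$ for every $\eta$ with $T\le T_0$.

*Proof:* Put $\varphi(x)=\log(1+x)-2x/(1+x)$, so that $d-2h=\operatorname{Tr}\varphi(A)$. This function decreases on $[0,1]$ and increases afterwards. For $K>0$, let $\varphi_K=\min(\varphi,K)$. Let $\omega$ be uniform on $[0,\pi]$, and put $S_*(\omega)=S(\omega)/|1-\mathrm e^{\mathrm i\omega}|^2$. By a subsequence argument, we may assume that $n/N$ converges.

*Step 1: a scalar inequality.* We claim that $E\varphi(xS_*(\omega))\ge0$ for all $x>0$. If $S\equiv1$ and $x=4\sinh^2y$ with $y>0$, the Poisson kernel integrals give

$$E\log(1+xS_*)=2y,\qquad E\frac{xS_*}{1+xS_*}=\tanh y.$$

Since $y\ge\tanh y$, the claim holds for constant spectra.

For nonincreasing $S$, let $\omega_0$ solve $xS_*(\omega_0)=1$, with $\omega_0=\pi$ if there is no solution. Replacing $S$ by the constant $S(\omega_0)$ moves each value $xS_*(\omega)$ towards $1$ without crossing it. This can only decrease $\varphi$, which proves the claim.

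Now let $\zeta\ge0$ be independent of $\omega$ with $E\zeta\le T_0$. Since $S_*^{1/4}$ is integrable,

$$E\varphi_K(\zeta S_*)\ge-4\mathrm e^{-K/4}E(1+\zeta S_*)^{1/4}\ge-C\mathrm e^{-K/4}.\tag{16}$$

*Step 2: a limiting spectrum.* Let $z$ be zero-mean, stationary and Gaussian, with absolutely summable autocovariance $\gamma^z$ and spectrum $S_z$. For continuous $p:[0,1]\to[0,T_0]$, put

$$Z=[z_{t-k}]_{t\le N,\,k\le n},\qquad X_p=N^{-1/2}Z\operatorname{diag}\big(\sqrt{p(k/n)}\big).$$

We claim that the eigenvalue distribution of $X_pX_p^\top$ converges weakly, in probability, to the law of $\zeta S_z(\omega)$, for some $\zeta$ as in (16). We use the moment method for random Toeplitz matrices [15]. For unweighted symmetric Toeplitz matrices, the product form of the limit is due to Bose and Sen; see [16, eq. (2.5)].

The $j$th moment is

$$N^{-j-1}\sum_{t_1,\dots,t_j,\ k_1,\dots,k_j}\ \prod_{i=1}^jp(k_i/n)\,z_{x_i}z_{y_i},$$

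where $x_i=t_i-k_i$, $y_i=t_{i+1}-k_i$ and $t_{j+1}=t_1$. A term is determined by $(t_1,x,y)$, subject to $\sum x_i=\sum y_i$.

In Wick's formula, fix a pairing and the differences $\nu_1,\dots,\nu_j$ within its pairs. The weights $\prod_i\gamma^z_{\nu_i}$ are absolutely summable. It remains to choose $t_1$ and one index per pair, and there are two cases.

- If some pair joins two $x$'s or two $y$'s, the constraint determines one index. The normalized sum is then $O(1/N)$, uniformly in $\nu$.
- Otherwise, taking each difference as $x$ minus $y$, the constraint reads $\sum\nu_i=0$. The normalized sum is a Riemann sum over a polytope in $\mathbb R^{j+1}$, bounded by $(2T_0)^j$. Its limit does not depend on $\nu$, which only shifts the indices by bounded amounts.

We have $\sum_{\nu_1+\dots+\nu_j=0}\prod_i\gamma^z_{\nu_i}=ES_z(\omega)^j$. By dominated convergence, the expected moment tends to $\kappa_jES_z(\omega)^j$. Here $\kappa_j\le j!(2T_0)^j$ does not depend on $z$, and $\kappa_1\le T_0$. Taking $z$ white shows that the $\kappa_j$ are the moments of some $\zeta\ge0$.

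In the variance of the moment, every contributing pairing links the two traces. The constraint of the first trace then determines one index, so the variance is $O(1/N)$. The limiting moments are at most $j!C^j$ and therefore determine the law. This proves the claim.

*Step 3: uniform approximation.* Let $\Psi(X)=N^{-1}\operatorname{Tr}\varphi_K(XX^\top)$. The function $y\mapsto\varphi_K(y^2)$ is Lipschitz and has bounded variation. Interlacing and Mirsky's inequality for singular values thus give

$$|\Psi(X+X_1+X_2)-\Psi(X)|\le C_K\Big(\frac{\operatorname{rank}X_1}N+\frac{\|X_2\|_F}{\sqrt N}\Big).\tag{17}$$

Fix $\delta\in(0,\frac12)$ and put $\varrho=1-\delta^3$. For $|v|=1$ and $|1-v|\ge\delta$,

$$|(1-v)^{-1}-(1-\varrho v)^{-1}|\le2\delta.\tag{18}$$

Let $W$ be the upper shift matrix, so that $U=(I-W)^{-1}$, and put $U_\varrho=(I-\varrho W)^{-1}$. Inserting $-1$ in the lower left corner of $W$ gives an orthogonal matrix whose eigenvalues are the $n$th roots of $-1$. This changes each inverse by rank at most one. By (18), $U-U_\varrho$ is therefore a matrix of rank at most $C\delta n$ plus a matrix of norm at most $2\delta$.

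With $z_t=\sum_{i\ge0}\varrho^iu_{t+i}$, we have $(\Phi U_\varrho)_{tk}=z_{t-k}-\varrho^kz_t$. Hence $\Phi U_\varrho-Z$ has rank at most one, and $S_z=S/|1-\varrho\mathrm e^{\mathrm i\omega}|^2$. For typical inputs, $\|\Phi\|_F\le CN$ and $\|Z\|_F\le CN\delta^{-3}$.

For $T\le T_0$, the functions $y\mapsto\sqrt T\lambda^{(ny-1)/2}$ are bounded and $C/\delta$-Lipschitz on $[\delta,1]$. So there is a finite family of continuous profiles $p$, independent of $N$, such that each of these functions is within $\delta^4$ of some $\sqrt p$ on $[\delta,1]$.

Now $A=XX^\top$ with $X=N^{-1/2}\Phi U\operatorname{diag}(\sqrt{p_k})$. Replace, in turn, $p_n$ by $T\lambda^{n-1}$, $\Phi U$ by $Z$, and the weights by a profile from the finite family. In the last replacement, treat the first $\delta n$ columns as a rank perturbation. By (17), uniformly in $\eta$,

$$(d-2h)/N\ge\Psi(X)\ge\min_p\Psi(X_p)-C_K\delta.$$

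By Step 2, each $\Psi(X_p)$ converges in probability to some $E\varphi_K(\zeta S_z)$. By (18), $|\sqrt{S_z}-\sqrt{S_*}|\le C\delta$ outside a set of frequencies of measure at most $C\delta$. Together with (16), this bounds each limit below by $-C\mathrm e^{-K/4}-C_K\delta$. Choose $K$ large and then $\delta$ small. ∎

### C. Proof of Proposition 1

*Upper bounds.* By Lemma 2(b), there is a constant $T_0$ such that $h\le d/3$ whenever $T>T_0$. For $T\le T_0$, Lemma 2(a) gives $b\ge c_1N$ with $c_1\in(0,1)$. Then $h-b\le(1-c_1)h\le(1-c_1)d$, which proves the upper bound in (i).

If $S$ is nonincreasing, Lemma 4 with $\epsilon=c_1$ gives, for $T\le T_0$,

$$d\ge2h-b=2(h-b)+b\ge(2+c_1)(h-b).$$

This proves (iii).

*Lower bounds.* Fix $\lambda=1-1/N$ and regard $b,h,d$ as functions of $T$. Then $d$ is concave, $d(0)=0$ and $Td'(T)=h(T)$.

In (11), let $\mathcal K$ consist of $n$ and the multiples of an integer $w\le N^{1/3}$. By (9), $h\le1+N/w+CNTw$. Together with $h\le N$, this gives $h\le CN\sqrt T$ for $T\ge N^{-2/3}$. For smaller $T$, monotonicity and $h\le\operatorname{Tr}A$ give $h\le C\min(N^{2/3},N^3T)$. Integrating,

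$$d(T)\le CN\sqrt T+CN^{2/3}\log N,\tag{19}$$

where $C$ depends only on $S$.

For $T\ge64$ we have $T\lambda^{n-1}\ge T/\mathrm e\ge\sqrt T$. Thus $\ell=n$ and $h\ge cN$, while (10) gives $b\le CN/T$. Taking $T$ to be a large constant and using (19) proves $\tau_N\ge c$.

For (ii), take $\epsilon<1$ and suppose that $h\le(1-\epsilon)d/2$ throughout $[T_1,64]$. Integration gives

$$d(T_1)\ge d(64)(T_1/64)^{(1-\epsilon)/2}\ge cNT_1^{(1-\epsilon)/2}.$$

This contradicts (19) for a small enough $T_1=T_1(S,\epsilon)$. Hence $h>(1-\epsilon)d/2$ at some $T\in[T_1,64]$. At this point, concavity gives $d\ge cT_1N$, with $c$ depending only on $S$. Finally, $b\le\|f\|^2\le2\gamma_0NM^2/(1-\rho)^2$, which is at most $\epsilon d/2$ for small $M$. ∎

### D. Proof of Proposition 2

Work on $\mathcal E$. Let $r\ge\tau_N+\epsilon$. Every $\eta$ satisfies $b-h+\tau_Nd\ge0$ and $b-h+d\ge b$. Combining these with weights $1-\epsilon/2$ and $\epsilon/2$ gives

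$$b-h+rd\ge\tfrac\epsilon2(b+d).$$

By (12) with $\delta=\epsilon/4$ and by (14), the minimizer of $F_r$ has $b+d\le C(1+r)\log^2N$. The upper bound follows from (13).

Let $r\le\tau_N-\epsilon$, and choose $\eta$ with $d>0$ and $h-b\ge(\tau_N-\epsilon/2)d$. Then $h\ge\epsilon d/2$, so $T\le C$ by Lemma 2(b). Lemma 2(a) now gives $d\ge h\ge b\ge cN$. By (12) with $\delta=\epsilon/8$,

$$F_r(\eta)\le-\epsilon d/4+C\log N\le-cN.$$

The minimizer satisfies the same bound, and (15) gives $L\ge cN$. ∎

### E. The cost of a large variance estimate

**Lemma 5:** Fix $r_0>0$. For each $r\in[r_0,N^{3/4}]$ there is $g\in\mathcal G$ such that, on $\mathcal E$ and for all $r'\ge r$, every minimizer of $F_{r'}$ has $L\ge cr\log^2N$.

*Proof:* We add a weak echo to a one-step delay. Put

$$\Lambda=\epsilon r\log^2N,\qquad k=\Big\lfloor\frac{\log N}{10\log(1/\rho)}\Big\rfloor,\qquad g=M\rho\,e_1+\sqrt{\Lambda/N}\,e_k,$$

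with $\epsilon\in(0,1)$ chosen below. Until then, constants do not depend on $\epsilon$. Since $\rho^k\ge N^{-1/10}$, we have $g\in\mathcal G$.

At $\eta=[N,1/N]$, (10) with $\xi=M\rho e_1$ gives $b\le C(\Lambda+1)$ and $d\le C\log N$. By (12), any minimizer satisfies

$$F_{r'}\le C(\Lambda+r'\log N).\tag{20}$$

All quantities below refer to this minimizer. We may assume $L\le N^{0.8}$, since otherwise the claim holds.

By (15) and (20), $h\le d\le CN^{0.9}$. By (13), $\|Q^{-1}f\|\le\sqrt L+\|HV\|\le CN^{0.45}$, so $b\le CN^{0.95}$. Lemma 2 gives $T\ge cN^{0.05}$ and then $h\le C\ell\le Cd/\log N$. Hence (12) with $\delta=1$ gives $F_{r'}\ge r'd/2-C\log N$. Comparing with (20),

$$\ell\le Cd/\log N\le C(\epsilon\log N+1).$$

Fix $\epsilon$ so small that $4\ell\le k-1$. From $\lambda^\ell<T^{-1/2}$ we obtain $T\lambda^{k-1}\le1/T$ and $\lambda\le T^{-2/k}\le1-c$. The part $A_2$ of $A$ coming from the weights $p_j$ with $j\ge k$ therefore satisfies

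$$\|A_2\|\le C\sum_{j\ge k}j^2p_j\le Ck^2/T\le1.$$

Let $\phi$ be the component of column $k$ of $\Phi$ orthogonal to the preceding columns. Then $\|\phi\|^2\ge cN$ and $Q\phi=(I+A_2)\phi$. Consequently,

$$\sqrt{\Lambda/N}\,\|\phi\|^2=\phi^\top f=(Q\phi)^\top Q^{-1}f\le2\|\phi\|\,\|Q^{-1}f\|.$$

Thus $\|Q^{-1}f\|^2\ge c\Lambda$, whereas $\|HV\|^2\le C\log N=o(\Lambda)$. Hence $L\ge c\Lambda$. ∎

### F. Proof of Proposition 3

We use the Hellinger affinity argument of Barron and Cover [17]. The GML estimate and $s=Y^\top Q^{-1}Y/N$ jointly minimize

$$\mathcal L(s,\eta)=Y^\top(sQ)^{-1}Y+\log\det(sQ)-\|V\|^2.$$

On $\mathcal E$, the minimizing $s$ lies in $[N^{-C},C]$. The minimum is at most $C\log^2N$ by (14), because $\mathcal L(1,\eta)=F_1(\eta)$.

For fixed $(s,\eta)$, Gaussian integration gives $E\exp(-\mathcal L/4)=\exp(-\mathcal B)$, where

$$\mathcal B=\frac14f^\top(I+sQ)^{-1}f+\frac12\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}}$$

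and the $\nu_i$ are the eigenvalues of $sQ$. All terms are nonnegative. On $\mathcal E$, both $\mathcal L$ and $\mathcal B$ are $N^C$-Lipschitz on $[N^{-C},C]\times\Omega$. Markov's inequality on a polynomial net gives $4\mathcal B\le\mathcal L+C\log N$ uniformly, with probability $1-O(N^{-2})$. Hence $\mathcal B\le C\log^2N$ at the minimizer.

Use primes for quantities at $\eta'=[as/(1+s),\lambda]$, so that $I+sQ=(1+s)Q'$. Then $b'\le C\log^2N$, and Lemma 2(a) gives $T'\ge cN/\log^2N$. Since $sQ\succeq A'$, Lemma 2(b) gives $\mathcal B\ge c\ell'\log N$. Therefore $h'\le C\ell'\le C\log N$.

It follows that at least half of the $\nu_i$ equal $s+o(1)$. If $s<1/2$, they would contribute at least $cN$ to $\mathcal B$. So $s\ge1/2$ and $A'\preceq A\preceq3A'$, which gives $b\le b'$ and $h\le3h'$. The upper bound follows from (13).

The GML estimate also minimizes $F_s$ for this $s\ge1/2$. Lemma 5 with $r=r_0=1/2$ gives the lower bound. ∎

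### G. Proof of Theorem 1

For $0<r<1$,

$$c\,m^{-1/2}\mathrm e^{-m\mathcal I(r)}\le\Pr(\chi_m^2\le rm)\le\mathrm e^{-m\mathcal I(r)}.\tag{21}$$

The upper bound is Chernoff's. The lower bound follows from Stirling's formula and $\Pr(\chi_m^2\le x)\ge(x/2)^{m/2}\mathrm e^{-x/2}/\Gamma(m/2+1)$.

For (i), insert (21) in (7), let $N\to\infty$, and then let $\epsilon\to0$. By Proposition 1(i), $\tau_N$ stays in a compact subset of $(0,1)$, near which $\mathcal I$ is uniformly continuous.

For (ii), Proposition 1(iii) allows a fixed $\epsilon$ with $\tau_N+\epsilon\le1/2$. The last term of (7) is then at most $CN\mathrm e^{-m\mathcal I(1/2)}\le C$. For general $S$, use Proposition 1(i) instead.

For (iii), choose $\epsilon\in(0,\frac14)$ with $\beta\mathcal I(\frac12-2\epsilon)<1$, and take $M_0$ from Proposition 1(ii). By (7) and (21),

$$\mathrm{MSE}_{\rm ebls}\ge cN^{1-\beta\mathcal I(1/2-2\epsilon)}/\sqrt{\log N}.\qquad∎$$

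### H. Proof of Theorem 2

By Propositions 1 and 2, there is a constant $r_0\in(0,1)$ such that $R(r)\ge cN$ for all $r\le r_0$ and all $g\in\mathcal G$.

If $m=0$, the residual vanishes and $s$ does not depend on $Y$. Taking $\sigma^2\ge s/r_0$ gives $\mathrm{MSE}\ge cN$. The matching upper bound always holds.

Let $m\ge1$. Then $1\le B\le N^{2/3}$ and $NB^{-m/2}=B\log^2N$.

For $s=2\mathrm eB\,\widehat{\sigma^2_{\rm ls}}$, (21) gives $\Pr(s\le2\sigma^2)\le B^{-m/2}$. By (5) and Proposition 2,

$$\mathrm{MSE}\le CB\log^2N+CNB^{-m/2},$$

which is the upper bound.

Now let $s$ be any residual-based estimate. The residual is $\mathcal N(0,\sigma^2I_m)$ on an $m$-dimensional subspace, whatever $g$ is. If $\Pr(s\ge r_0B)\ge1/2$ at $\sigma=1$, then (5) and Lemma 5 with $r=r_0B$ give a system with $\mathrm{MSE}\ge cB\log^2N$.

Otherwise, take $\sigma^2=B$. The residual density is then everywhere at least $B^{-m/2}$ times its density at $\sigma=1$. Hence $\Pr(s/\sigma^2<r_0)\ge B^{-m/2}/2$, and (5) gives

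$$\mathrm{MSE}\ge cNB^{-m/2}=cB\log^2N.\qquad∎$$
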